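# Continuous Treatment Effects with Unverified Surrogates: Optimal Labeling and Honest Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate that captures the whole effect of a continuous treatment lets outcomes measured at one dose inform all doses. This can make the dose-response curve estimable at the parametric rate, but the assumption is rarely credible. We show that essentially the whole gain can be kept without making the assumption, provided the investigator chooses whose outcomes to measure. With $N$ subjects, $n$ labels and an $\alpha$-smooth curve, the $L_2$ error of any proposed curve can be estimated to within

$$(nN)^{-\alpha/(4\alpha+1)}+\sqrt{\log n/n}.$$

The design labels random clusters of subjects with similar doses. No sequential design does better, including the logarithm. If all labels must be ordered at once, the second term becomes $\log n/\sqrt n$. If subjects are labeled independently, the optimal rate is $n^{-2\alpha/(4\alpha+1)}$, however large $N$ is. We also determine the minimax estimation rate under a valid surrogate in terms of the dose-to-surrogate operator. Together these results give the optimal radius of confidence balls that cover whether or not the surrogate is valid and shrink when it is.

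## 1 Introduction

In studies of drug dosage or training intensity, a short-term surrogate is often recorded for everyone, while the primary outcome can be afforded for only a few. An analyst who trusts the surrogate can report a precise dose-response curve. If the treatment also acts through another pathway, that curve may even have the wrong sign (VanderWeele, 2013).

One line of work assumes that the outcome does not depend on treatment given the surrogate and covariates (Prentice, 1989; Athey et al., 2019). Another avoids this assumption and uses surrogates to reduce variance (Kallus and Mao, 2020). Liu et al. (2026) study effect estimation when the assumption is in doubt. Zrnic and Candès (2024) and Ma and Candès (2026) optimize the allocation of labels for prediction-assisted inference. For an average effect of a binary treatment, with labels in both arms, the rate in the number of labels is root-$n$ with or without surrogacy.

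Continuous treatments are different, because their dose-response curves are estimated at nonparametric rates (Kennedy et al., 2017; Bonvini and Kennedy, 2022). Zeng et al. (2024) introduced surrogates into this problem through a doubly robust estimator. Two limitations of their result motivate this paper. First, unless the surrogate and covariates predict the outcome perfectly, the gain is a constant factor. Second, their intervals cover a smoothed curve, because the smoothing bias is unknown.

Both limitations would disappear if one could measure the error of a proposed curve accurately enough. Classical theory limits how well this can be done. From $n$ independent observations on an $\alpha$-smooth curve, $L_2$ errors below $n^{-2\alpha/(4\alpha+1)}$ are undetectable (Ingster and Suslina, 2003). Honest confidence balls therefore cannot be smaller (Cai and Low, 2006; Robins and van der Vaart, 2006; Bull and Nickl, 2013).

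In this paper we show that a pool of unlabeled subjects removes this barrier, although choosing the design does not improve the minimax rate for *estimating* a Hölder curve (Castro et al., 2005). The table gives the order of the number of labels needed for a confidence ball of radius $\epsilon$. It assumes a large pool and a surrogate that is in fact valid and satisfies the overlap condition $\chi<\infty$ of Section 5.

| Procedure | Covers if the surrogate is invalid | Labels |
|---|---|---|
| Pseudo-outcome smoothing with a worst-case bias bound | yes | $\epsilon^{-2-1/\alpha}$ |
| Best procedure with independent labeling | yes | $\epsilon^{-2-1/(2\alpha)}$ |
| Best procedure with one batch of labels | yes | $\epsilon^{-2}\log^2(1/\epsilon)$ |
| Best sequential procedure | yes | $\epsilon^{-2}\log(1/\epsilon)$ |
| Best procedure that assumes surrogacy | not guaranteed | $\epsilon^{-2}$ |

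Several ideas come from earlier work. The principle that an honest radius is an estimation rate plus a testing rate appears in Hoffmann and Lepski (2002) and Robins and van der Vaart (2006). Spreading effort over signal sizes is Levin's (1987) strategy, used for $L_p$ property testing by Berman et al. (2014). Abandoning unpromising locations is central to Haupt et al. (2011) and Lee and Valiant (2021). Reweighting a randomly truncated computation is as in Rhee and Glynn (2015). To our knowledge, the dependence on $nN$, the sharp logarithmic terms and the consequences for surrogates are new.

Section 2 sets up the problem and Section 3 states the assumptions. Section 4 gives the labeling procedure and its optimality, and Section 5 applies it to surrogates. Section 6 discusses limitations. All proofs are in the appendix.

## 2 Setup and Notation

### 2.1 Data Structure

A pool consists of $N$ independent copies of $(V,A,S,Y)$, with covariates $V$, dose $A\in[0,1]$, surrogates $S$ and outcome $Y\in[-1,1]$. Write $X=(V,S)$. We see $(A_i,X_i)$ for everyone, and $Y_i$ only if we label subject $i$. We consider three nested classes of designs.

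* **Independent (ind).** Subjects are labeled independently with probabilities $\rho_i(A_i,X_i)$, for nonrandom functions $\rho_i$. This includes the missingness model of Zeng et al. (2024).
* **Batch (bat).** The labeled set is any randomized function of the unlabeled data.
* **Sequential (seq).** Each choice, and the decision to stop, may also depend on the outcomes already revealed.

A design has *budget* $n$ if its expected number of labels is at most $n$ under every law in the model. A *procedure* is a design together with an estimator or confidence ball. Throughout, $n$ exceeds a sufficiently large constant and $N\ge n$ is arbitrary.

### 2.2 Estimand and Nuisance Functions

The target is $\theta(a)=\mathbb E[Y^a]$, where $Y^a$ is the potential outcome at dose $a$. Let $\pi(a\mid v)$ be the conditional density of the dose and $\tau(a,v)=\mathbb E[Y\mid A=a,V=v]$. The norm $\|\cdot\|$ is that of $L_2[0,1]$.

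Put $p=\lceil\alpha\rceil$. The class $\mathcal H(\alpha,L)$ contains the functions bounded by one whose derivative of order $p-1$ is Hölder with exponent $\alpha-p+1$ and constant $L$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha$, $L$, the bound $B$ below and the stated error probabilities.

## 3 Identification and Surrogacy

**Assumption 1** (Consistency and exchangeability). $(Y,S)=(Y^a,S^a)$ when $A=a$, and $(Y^a,S^a)$ is independent of $A$ given $V$.

**Assumption 2** (Positivity). $1/B\le\pi\le B$ for some $B\ge2$.

**Assumption 3** (Smoothness). $\theta\in\mathcal H(\alpha,L)$ for known $L$ and $\alpha>1/4$.

Then $\theta(a)=\mathbb E[\tau(a,V)]$. Outcomes are missing at random by design. No smoothness is assumed for any nuisance function.

Our minimax statements take $\pi$ as known, as in a trial. Theorem 1 also allows it to be estimated. Fix any set $\mathcal U$ of laws of $(V,A,S)$ with dose density $\pi$. The model $\mathcal P$ contains all laws with marginal in $\mathcal U$ that satisfy Assumption 3.

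The surrogate is *valid* if, for some function $\mu$,

$$\mathbb E[Y\mid A,X]=\mu(X).\tag{1}$$

Let $Q_a(dv,ds)=P(dv)P(ds\mid A=a,V=v)$ be the law of $X$ under dose $a$. Under (1),

$$\theta=T\mu,\qquad T\mu(a)=\int\mu\,dQ_a .$$

Condition (1) is not part of $\mathcal P$. We want coverage throughout $\mathcal P$ and precision on a submodel $\mathcal P_0$, such as the one defined by (1).

Fix $\delta\in(0,1/8]$. For a design class $\star\in\{\mathrm{ind},\mathrm{bat},\mathrm{seq}\}$ and budget $n$, define two quantities.

* The *estimation radius* $\mathcal E_\star(n,N)$ is the infimum of the $\epsilon$ for which some procedure has $P(\|\hat\theta-\theta\|\le\epsilon)\ge3/4$ for all $P\in\mathcal P_0$.
* The *honest radius* $\mathcal R_\star(n,N)$ is the infimum of the $\epsilon$ for which some procedure returns an $L_2$ ball $\mathcal C$ with

$$\inf_{P\in\mathcal P}P(\theta\in\mathcal C)\ge1-\delta,\qquad \inf_{P\in\mathcal P_0}P\{\operatorname{radius}(\mathcal C)\le\epsilon\}\ge1-\delta .$$

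The gap between them is the price of not assuming $\mathcal P_0$.

## 4 Auditing by Clustered Labeling

Let $\tilde\theta$ be any curve bounded by one and constructed from separate data, for example by imputing outcomes from surrogates. An *audit* estimates $\|\tilde\theta-\theta\|$. We first express this distance through a collection of means, and then decide how many labels each mean receives.

### 4.1 Doubly Robust Characterization

Divide $[0,1]$ into $H=\lceil(nN)^{1/(4\alpha+1)}\rceil$ equal windows, and put

$$J=pH,\qquad m=\min\{n,\lfloor N/(6pJ)\rfloor\}.$$

Let $\phi_1,\dots,\phi_J$ be the Legendre polynomials of degree less than $p$ on these windows, scaled so that $\|\phi_j\|^2=1/J$. Then $|\phi_j|\le\sqrt2$. Let $\Pi$ be the orthogonal projection onto their span.

For each of the $p$ degrees, take $3m$ blocks of subjects from the pool. All blocks are disjoint and have independent Poisson$(J)$ sizes. Let $\mathcal B_{jk}$ contain those members of the $k$th block for the degree of $\phi_j$ whose dose lies in the window of $\phi_j$.

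Let $\hat\pi\ge1/B$, $|\hat\tau|\le1$ and $|\hat\theta_0|\le1$ be fits from separate data, treated as fixed. Here $\hat\theta_0(a)$ estimates $\mathbb E[\hat\tau(a,V)]$. Labeling $\mathcal B_{jk}$ buys the *reading*

$$\xi_{jk}=\sum_{i\in\mathcal B_{jk}}\phi_j(A_i)\frac{Y_i-\hat\tau(A_i,V_i)}{\hat\pi(A_i\mid V_i)}+J\int_0^1\phi_j(\hat\theta_0-\tilde\theta).$$

Define

$$b(a)=\mathbb E\Big[\Big\{\frac{\pi(a\mid V)}{\hat\pi(a\mid V)}-1\Big\}\{\tau(a,V)-\hat\tau(a,V)\}\Big]+\hat\theta_0(a)-\mathbb E[\hat\tau(a,V)].$$

This is the usual product of nuisance errors, plus the error of an average that needs no labels. In a trial, taking $\hat\pi=\pi$ and $\hat\tau=\hat\theta_0=0$ gives $b=0$.

**Proposition 1.** *If the blocks are drawn from an unlimited pool, the readings are independent, and identically distributed in $k$. Each costs at most $pB$ labels in expectation. Their means $\gamma_j$ satisfy*

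$$\Delta:=\frac1J\sum_{j=1}^J\gamma_j^2=\|\Pi(\theta+b-\tilde\theta)\|^2 .$$

*Moreover, $|\gamma_j|\le C$ and $\mathbb E e^{s(\xi_{jk}-\gamma_j)}\le e^{Cs^2}$ for $|s|\le1$.*

### 4.2 Audit Procedure

Consider an error of norm $r$ that has height $t$ on a fraction $r^2/t^2$ of the doses. Finding it takes roughly $t^2/r^2$ windows with $t^{-2}$ labels each. The product is $r^{-2}$ for every $t$, and it does not depend on $H$. Since $t$ is unknown, the procedure uses clusters of all sizes.

**Algorithm 1 (Clustered audit).** Put $\ell=\log n$. Let $\Lambda=\ell$ in the sequential version and $\Lambda=\ell^2$ in the batch version. Set $\lambda=c_0n/(J\Lambda)$. The constant $c_0$ is small and the constant $C_0$ below is large. Carry out steps 1–3 separately for each $j$, writing $\bar\xi_k$ for the mean of its first $k$ readings and $\bar\xi_0=0$.

1. Define $q_k=\min\{1,\lambda(\psi_k+\Lambda/m)\}$, where
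$$\psi_k=\min_{0\le i<k}\Big(\bar\xi_i^2+\frac1{i+1}\Big)\ \ \text{(sequential)},\qquad \psi_k=\frac{\ell}{k}\ \ \text{(batch)}.$$
Let $\kappa$ be the first integer $k\ge\max(\lambda,\ell)$ with $k\bar\xi_k^2\ge C_0\ell$. Set $\kappa=m$ if there is none before $m$.
2. Draw $U$ uniformly on $[0,1]$. For $k=1,\dots,\kappa$, buy reading $k$ if $U\le q_k$. At the first failure, abandon $j$ and set $G_j=0$.
3. If $j$ was not abandoned, buy the next $2\kappa$ readings. Let $\bar\xi'$ and $\bar\xi''$ be the means of their two halves, and set $G_j=\bar\xi'\bar\xi''/q_\kappa$.
4. With $\hat\Delta=J^{-1}\sum_jG_j$, return
$$\hat D=\min\Big\{2,\ \big(\max(\hat\Delta,0)+\|\tilde\theta-\Pi\tilde\theta\|^2\big)^{1/2}\Big\}.$$

If the blocks need more than $N$ subjects, return $\hat D=2$ without labeling anyone.

In the batch version the $q_k$ are nonrandom. We therefore order the first $3\,\#\{k\le m:U\le q_k\}$ readings in advance. This set contains everything the algorithm uses and does not depend on $\tilde\theta$.

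For an independent design, label the first $n$ subjects and run the batch version on them as a pool of size $n$.

### 4.3 Theoretical Results

Define

$$
r_{\rm seq}=(nN)^{-\frac{\alpha}{4\alpha+1}}+\sqrt{\frac{\log n}{n}},\qquad
r_{\rm bat}=(nN)^{-\frac{\alpha}{4\alpha+1}}+\frac{\log n}{\sqrt n},\qquad
r_{\rm ind}=n^{-\frac{2\alpha}{4\alpha+1}}.
$$

**Theorem 1** (Accuracy of the audit). *Under Assumptions 1–3, each version $\star$ of Algorithm 1 has budget $n$. For every $\tilde\theta$ bounded by one,*

$$\Big\{\mathbb E\big(\hat D-\|\tilde\theta-\theta\|\big)^2\Big\}^{1/2}\le Cr_\star+\|b\|.$$

The first term of $r_{\rm seq}$ is the classical testing rate at sample size $\sqrt{nN}$. Unlabeled subjects help because they supply near-replicates at any dose the design selects. Once $N\ge n^{1+1/(2\alpha)}$, only the second term remains. For twice differentiable curves, $N\ge n^{5/4}$ suffices.

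The matching lower bound holds locally. Call $P_0\in\mathcal P$ *interior* if $Y\in\{-1,1\}$, $|\mathbb E_0[Y\mid A,X]|\le1/2$, and its curve $\theta_0$ lies in $\mathcal H(\alpha,L/2)$. For a function $g$ with $|g|\le1/2$, let $P_g$ keep the law of $(A,X)$ and add $g(A)$ to the conditional mean of $Y$. Its curve is $\theta_0+g$. Thus $g$ is an effect of the dose that bypasses the surrogate.

**Theorem 2** (Lower bound). *For every $\eta>0$ there is $c>0$ such that the following holds for all large $n$ and all $N\ge n$. Let $P_0$ be interior. For any design of class $\star$ with budget $n$, and any observable event $E$, there is $P_g\in\mathcal P$ with*

$$\|g\|\ge c\,r_\star\qquad\text{and}\qquad P_g(E)\ge P_0(E)-\eta .$$

Taking $\tilde\theta=\theta_0$ shows that all three rates in Theorem 1 are minimax optimal. In particular, no fixed labeling propensity improves the rate of simple random sampling. The polynomial gain comes from dependence between labeling decisions. Looking at outcomes as they arrive saves a further factor $\sqrt{\log n}$ when the pool is large.

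## 5 Honest Inference with Surrogates

The audit turns any estimator into a confidence ball. The next result applies to any surrogacy criterion, exact or approximate, that defines a submodel.

**Theorem 3** (The price of honesty). *Let $\mathcal P_0\subset\mathcal P$ contain an interior law. There is an integer $k=k(\delta)$ such that, for each design class,*

$$\max\{\mathcal E_\star(n,N),\,c\,r_\star\}\ \le\ \mathcal R_\star(n,N)\ \le\ \mathcal E_\star(\lfloor n/k\rfloor,\lfloor N/k\rfloor)+C r_\star .$$

*The balls that give the upper bound also have radius at most $Cn^{-\alpha/(2\alpha+1)}$, with probability at least $1-\delta$, under every $P\in\mathcal P$.*

An invalid surrogate therefore costs nothing in rate compared with ignoring it.

Theorem 3 also addresses smoothing bias. Let $\mathcal P_0$ consist of the laws with $\beta$-smooth curves. If $N\ge n^{1+1/(2\alpha)}$, clustered labeling gives honest balls of radius $O(n^{-\beta/(2\beta+1)})$ for any $\beta>\alpha$. With independent labeling this is possible only for $\beta\le2\alpha$.

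It remains to find $\mathcal E_\star$ for a valid surrogate. First suppose the law of $(V,A,S)$ is known. For weights $\omega(x)\in L_2[0,1]$, define

$$K_{n,N}=\inf_\omega\left\{\sup_{|\mu|\le1}\big\|T\mu-\mathbb E[\omega(X)\mu(X)]\big\|+\frac{\mathbb E\|\omega(X)\|}{\sqrt n}+\Big(\frac{\mathbb E\|\omega(X)\|^2}{N}\Big)^{1/2}\right\}.$$

**Theorem 4** (Known surrogate distribution). *Let $\mathcal U$ consist of one law, for which $T\mu\in\mathcal H(\alpha,L)$ whenever $|\mu|\le1$. Let $\mathcal P_0$ contain all laws in $\mathcal P$ that satisfy (1). For each design class,*

$$\mathcal E_\star(n,N)\asymp K_{n,N},\qquad \mathcal R_\star(n,N)\asymp K_{n,N}+r_\star .$$

*The constants in the first relation are universal.*

There is no restriction on the dimension of $X$ or on the regularity of $\mu$. The first relation is a curve-valued, design-optimized counterpart of off-policy bounds such as those of Ma et al. (2022). Its proof compares linear estimators with Gaussian priors, following Juditsky and Nemirovski (2018). Passing the prior through a bounded function avoids a logarithmic loss.

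Define the overlap coefficient

$$\chi^2=\int_0^1\mathbb E\Big[\Big\{\frac{dQ_a}{dP_X}(X)\Big\}^2\Big]da .$$

Choosing $\omega(x)(a)=(dQ_a/dP_X)(x)$ gives $K_{n,N}\le2\chi/\sqrt n$. Taking $\mu=1$ gives $K_{n,N}\ge1/\sqrt n$. The coefficient is finite, for example, when $S$ is a bounded function of $(A,V)$ plus standard Gaussian noise. This yields the last four rows of the table in Section 1.

The same phenomenon occurs when the surrogate distribution must be learned.

**Theorem 5** (Unknown surrogate distribution). *Suppose there are no covariates, $A$ is uniform, $S$ is real, and $\mathcal U$ is otherwise unrestricted. Let $\mathcal P_0$ contain the laws in $\mathcal P$ for which $S$ has a continuous distribution function, $\chi^2\le B$, and (1) holds with $\mu$ monotone. For each design class,*

$$\mathcal E_\star(n,N)\asymp N^{-\frac{\alpha}{2\alpha+1}}+n^{-1/2},$$

*while*

$$
\mathcal R_\star(n,N)\asymp N^{-\frac{\alpha}{2\alpha+1}}+
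\begin{cases}
\sqrt{\log n/n},&\star=\mathrm{seq},\\
\log n/\sqrt n,&\star=\mathrm{bat},\\
n^{-2\alpha/(4\alpha+1)},&\star=\mathrm{ind}.
\end{cases}
$$

The term $N^{-\alpha/(2\alpha+1)}$ is the minimax rate when all $N$ outcomes are observed. For every pool size, dropping the surrogacy assumption costs at most a factor $\sqrt{\log n}$ under sequential labeling.

## 6 Discussion

For a continuous treatment, checking a curve can take far fewer labels than learning it. A valid surrogate supplies the curve, and a clustered audit certifies it. The two tasks call for different designs: independent labeling is rate optimal for estimation in Theorems 4 and 5, but polynomially suboptimal for the audit when the pool is large.

The results concern integrated error. On the coverage event, a ball with center $\hat\theta$ and radius $\hat r$ bounds the error in the value of every dosing policy with density $q$ by $\|q\|\hat r$, including policies chosen from the data. It also gives a band $\hat\theta\pm\hat r/\sqrt\epsilon$ that covers at all but a fraction $\epsilon$ of doses.

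Bands that cover at every dose cannot gain in this way. Among $H\asymp n^{1/(2\alpha+1)}$ windows, one receives at most $n/H$ labels in expectation. A bump of height $cH^{-\alpha}$ there produces Kullback–Leibler divergence only $O(c^2)$.

In observational studies the radius must be enlarged by a bound on $\|b\|$, and we do not claim that this term is optimal. We have not treated $\alpha\le1/4$ or optimized the constants, which would need calibration before practical use.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Each block is a Poisson process with intensity $JP$. Different blocks are independent, and so are the restrictions of one block to different windows. This gives independence. The size of $\mathcal B_{jk}$ is Poisson with mean at most $JB/H=pB$.

The random sum in $\xi_{jk}$ has expectation

$$J\int_0^1\phi_j(a)\,\mathbb E\Big[\frac{\pi(a\mid V)}{\hat\pi(a\mid V)}\{\tau(a,V)-\hat\tau(a,V)\}\Big]da=J\int_0^1\phi_j(\theta+b-\hat\theta_0).$$

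Hence $\gamma_j=J\int\phi_j(\theta+b-\tilde\theta)$, which is bounded. The formula for $\Delta$ follows because the functions $\sqrt J\phi_j$ are orthonormal. Finally, the sum is compound Poisson with bounded intensity and bounded jumps, which gives the exponential moment bound. ∎

### A.2 Proof of Theorem 1

The independent version is the batch version with $N=n$, so it suffices to treat the other two.

The total block size is Poisson with mean at most $N/2$. It exceeds $N$ with probability at most $e^{-cN}$. Both $\hat D$ and its target lie in $[0,2]$, so we may analyze an unlimited pool at a cost of $4e^{-cN}\lesssim1/n$ in squared error.

Since $\alpha>1/4$ and $N\ge n$, we have $m\gtrsim n^{c}$ and $Jm\gtrsim n$. In particular $\max(\lambda,\ell)\le\kappa\le m\le n$ for large $n$. Fix $j$ and suppress it. We define $\kappa$ and $q_k$ from the full sequence of readings, bought or not, so that they are independent of $U$.

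**Step 1: The stopping time.** Ville's inequality, applied to the exponential supermartingales given by Proposition 1, yields

$$P\Big(\sup_{i\ge k}|\bar\xi_i-\gamma|\ge x\Big)\le2\exp\{-ck\min(x^2,x)\}.\tag{2}$$

For $\gamma\ne0$, let $\nu$ be the last $i\in\{0,\dots,m\}$ with $|\bar\xi_i|<|\gamma|/2$. Since $\gamma$ is bounded, summing (2) over $k$ gives $\gamma^2\mathbb E(\nu+1)\le C$. For $\nu<i\le m$ we have $\bar\xi_i^2\ge\gamma^2/4$. Therefore

$$\kappa\le\max\{\lceil\lambda\rceil,\lceil\ell\rceil,\nu+1,\lceil4C_0\ell/\gamma^2\rceil\},$$

and so

$$\gamma^2\,\mathbb E(\kappa-\lambda)\le C\ell.\tag{3}$$

In the sequential version,

$$1/q_\kappa-1\le1/(\lambda\psi_\kappa)\le\lambda^{-1}\max(\nu+1,4/\gamma^2).$$

In the batch version, $1/q_\kappa-1\le(\kappa-\lambda)/(\lambda\ell)$. In both cases,

$$\gamma^2\,\mathbb E(1/q_\kappa-1)\le C/\lambda.\tag{4}$$

Inequalities (3) and (4) are trivial when $\gamma=0$.

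If $\kappa<m$ and $\kappa\gamma^2<1$, then $|\bar\xi_k-\gamma|\ge\frac12\sqrt{C_0\ell/k}$ for some $k\in[\ell,m)$. By (2) and a union bound, for $C_0$ large,

$$P(\kappa<m,\ \kappa\gamma^2<1)\le n^{-2}.\tag{5}$$

**Step 2: The budget.** The batch version buys on average $3\sum_{k\le m}q_k\le C\lambda\Lambda$ readings.

The sequential version buys on average at most $3\,\mathbb E\sum_{k\le\kappa}q_k$ readings. For $k\le\lambda$ use $q_k\le1$. For $k>\lambda$ use

$$\psi_k\le 1/k+2\gamma^2+2(\bar\xi_{k-1}-\gamma)^2,\qquad \mathbb E(\bar\xi_{k-1}-\gamma)^2\le C/k.$$

With (3), this gives

$$\mathbb E\sum_{k\le\kappa}q_k\le\lambda+\lambda\Lambda+C\lambda\ell+2\lambda\gamma^2\,\mathbb E(\kappa-\lambda+1)\le C\lambda\Lambda .$$

Each purchase is decided independently of the subjects in the set being bought. The expected total number of labels is therefore at most $CJ\lambda\Lambda=Cc_0n$, where $C$ does not depend on $c_0$. Choose $c_0\le1/C$.

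**Step 3: Mean and variance.** The $q_k$ are nonincreasing, so step 3 of the algorithm is reached exactly when $U\le q_\kappa$. Since $\kappa$ is a stopping time, the later readings are fresh. Thus $\mathbb EG=\gamma^2$. With $v=\operatorname{Var}(\xi)\le C$, we have $\mathbb EG^2=\mathbb E[(\gamma^2+v/\kappa)^2/q_\kappa]$, so

$$\operatorname{Var}(G)=\mathbb E\Big[\gamma^4\Big(\frac1{q_\kappa}-1\Big)+\frac{2v\gamma^2}{\kappa q_\kappa}+\frac{v^2}{\kappa^2q_\kappa}\Big].$$

Since $\psi_k\ge1/k$ and $\kappa\ge\lambda$, we have $\kappa q_\kappa\ge\lambda$. Together with (4), this bounds the first two terms by $C\gamma^2/\lambda$. For the third, consider three cases.

* If $\kappa\gamma^2\ge1$, then $1/(\kappa^2q_\kappa)\le\gamma^2/\lambda$.
* If $\kappa=m$, then $1/(\kappa^2q_\kappa)\le m^{-2}+(\lambda\Lambda m)^{-1}$.
* By (5), the remaining event contributes at most $n^{-2}/\lambda\le(\lambda\Lambda m)^{-1}$ to the expectation of $1/(\kappa^2q_\kappa)$.

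The $G_j$ are independent, $J\lambda\Lambda=c_0n$, and $Jm\gtrsim n$. Hence

$$\mathbb E\hat\Delta=\Delta,\qquad \operatorname{Var}(\hat\Delta)\le C\Big(\frac{\Delta\Lambda}{n}+\frac1{nm}\Big).$$

**Step 4: Conclusion.** Put $s^2=\Lambda/n+(nm)^{-1/2}$, so that $\operatorname{Var}(\hat\Delta)\le C(\Delta s^2+s^4)$. We have

$$\Big(\sqrt{\max(\hat\Delta,0)}-\sqrt\Delta\Big)^2\le\min\{|\hat\Delta-\Delta|,\ (\hat\Delta-\Delta)^2/\Delta\}.$$

Use the first bound if $\Delta\le s^2$ and the second otherwise. In either case the expectation is at most $Cs^2$.

By Proposition 1,

$$(\Delta+\|\tilde\theta-\Pi\tilde\theta\|^2)^{1/2}=\|\Pi(\theta+b)-\tilde\theta\|.$$

This differs from $\|\theta-\tilde\theta\|$ by at most $\|b\|+\|\theta-\Pi\theta\|\le\|b\|+CH^{-\alpha}$. Finally,

$$(nm)^{-1/4}\lesssim n^{-1/2}+\{H/(nN)\}^{1/4}.$$

Both $H^{-\alpha}$ and $\{H/(nN)\}^{1/4}$ have order $(nN)^{-\alpha/(4\alpha+1)}$. ∎

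### A.3 Proof of Theorem 2

**Step 1: Alternatives.** Fix a nonzero smooth function $\zeta$ supported in $(0,1)$ with $0\le\zeta\le1/2$. In this proof the number $H$ of windows is chosen separately in each case. Let

$$g(a)=\sum_{j=1}^H\gamma_j\,\zeta(Ha-j+1).$$

The $\gamma_j$ are independent. Each equals $t$ or $-t$ with probability $u/2$ each, and zero otherwise, where $t,u\le1/2$.

If $t\le c_1H^{-\alpha}$ for a small constant $c_1$, then $P_g\in\mathcal P$. If $uH\to\infty$, then $\|g\|\gtrsim t\sqrt u$ with prior probability tending to one. Let $\bar P$ be the mixture law of the observations. It suffices to find such a prior with $t\sqrt u\gtrsim r_\star$ and $\operatorname{TV}(P_0,\bar P)\le\eta/2$.

Generate an outcome in window $j$ in two stages. First draw a sign $Y^*$ with mean $\gamma_j$. Then draw a sign $Y$ with mean $\mathbb E_0[Y\mid A,X]+\zeta(HA-j+1)Y^*$. This produces the law $P_g$. Revealing $Y^*$ with each label can only increase total variation, so we do so.

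Let $n_j$ be the number of labels in window $j$ and $W_j$ the sum of their signs $Y^*$. The factors of the likelihood that come from the design do not depend on $g$. With $\bar t=\operatorname{artanh}t\le2t$, it follows that

$$\frac{d\bar P}{dP_0}=\prod_j(1-u+uZ_j),\qquad Z_j=\frac{\cosh(\bar tW_j)}{(\cosh\bar t)^{n_j}}.$$

**Step 2: An information bound.** We claim that every sequential design satisfies

$$\operatorname{KL}(P_0\,\|\,\bar P)\le Cu\sum_j\mathbb E_0\big[\min(1,n_jt^2)^2\big].\tag{6}$$

Fix $j$. Put $k=\lceil t^{-2}\rceil$ and $\sigma=\min(n_j,k)$. Let $W$ and $Z$ be the analogues of $W_j$ and $Z_j$ for the first $\sigma$ signs in the window.

Under $P_0$, each newly revealed sign is fair given the past. For a simple random walk $w_i$, both $w_i^2-i$ and $w_i^4-6iw_i^2+3i^2+2i$ are martingales. The design takes at most $N$ steps, so optional stopping gives

$$\mathbb E_0W^2=\mathbb E_0\sigma,\qquad \mathbb E_0W^4\le6\,\mathbb E_0[\sigma W^2].$$

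By Cauchy–Schwarz, $\mathbb E_0W^4\le36\,\mathbb E_0\sigma^2$. Since $x^2/2-x^4/12\le\log\cosh x\le x^2/2$,

$$\mathbb E_0[-\log Z]\le\mathbb E_0\big[\bar t^2(\sigma-W^2)/2+\bar t^4W^4/12\big]\le3\bar t^4\,\mathbb E_0\sigma^2 .$$

If $n_j\le k$, then $Z_j=Z$, and concavity gives $-\log(1-u+uZ_j)\le-u\log Z$. If $n_j>k$, then $t^2\sigma\ge1$. Using $\log Z\le\bar t^2W^2/2$, we get

$$-\log(1-u+uZ_j)\le2u\le-u\log Z+u(3t^4\sigma^2+\bar t^4W^4).$$

Therefore $\mathbb E_0[-\log(1-u+uZ_j)]\le Cut^4\mathbb E_0\sigma^2$. Since $t^2\sigma\le2\min(1,n_jt^2)$, summing over $j$ proves (6).

In each case below, $\varepsilon$ is a sufficiently small constant depending on $\eta$. Small Kullback–Leibler divergence or Hellinger distance then gives the required bound on total variation.

**Step 3: The term involving the pool.** Take $H=\lceil(nN)^{1/(4\alpha+1)}\rceil$, $u=1/2$ and $t=\varepsilon H^{-\alpha}$. Since $\alpha>1/4$, the ratio $N/H$ grows at least as a power of $N$. By Chernoff's bound, every window contains at most $2BN/H$ subjects, except on an event of probability $o(N^{-2})$. Thus $\sum_j\mathbb E_0n_j^2\le CnN/H$. By (6),

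$$\operatorname{KL}(P_0\,\|\,\bar P)\le C\varepsilon^4H^{-4\alpha-1}nN\le C\varepsilon^4 .$$

This gives the term $(nN)^{-\alpha/(4\alpha+1)}$ for all designs.

**Step 4: Independent designs.** Take $H=\lceil n^{2/(4\alpha+1)}\rceil$, $u=1/2$ and $t=\varepsilon H^{-\alpha}$. At least half the windows have $\mathbb E_0n_j\le2n/H$. Perturb only these, so that the sum in (6) runs only over them.

Each $n_j$ is a sum of independent Bernoulli variables and $n/H\ge1$. Hence $\mathbb E_0n_j^2\le C(n/H)^2$ in these windows. By (6), the divergence is at most $Ct^4n^2/H\le C\varepsilon^4$. This gives $r_{\rm ind}$.

**Step 5: The logarithm for sequential designs.** Take $H=\lceil n^{1/(2\alpha+1)}\rceil$ and $r=\varepsilon\sqrt{\Lambda/n}$, with $\Lambda=\ell=\log n$. Let $\mathcal T$ be the set of integer powers of two $t$ for which

$$u_t:=r^2/t^2\in[H^{-1/2},H^{-1/4}].$$

Then $|\mathcal T|\asymp\ell$. Every $t\in\mathcal T$ gives an admissible prior, since $t\le rH^{1/4}=o(H^{-\alpha})$ and $u_tH\to\infty$. Write $\bar P_t$ for its mixture.

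Summing two geometric series shows that, for every $x\ge0$,

$$\sum_{t\in\mathcal T}t^{-2}\min(1,xt^2)^2\le3x.\tag{7}$$

By (6), (7) and the budget,

$$\sum_{t\in\mathcal T}\operatorname{KL}(P_0\,\|\,\bar P_t)\le Cr^2\sum_j\mathbb E_0n_j\le Cr^2n.$$

Some $t\in\mathcal T$ therefore has divergence at most $Cr^2n/\ell=C\varepsilon^2$. Since $t\sqrt{u_t}=r$, this gives the term $\sqrt{\log n/n}$.

**Step 6: The logarithm for batch designs.** Use the same construction with $\Lambda=\ell^2$. Condition on the unlabeled data and the randomization of the design, whose law does not depend on $g$. The $n_j$ are then fixed, and the windows are independent under both $P_0$ and $\bar P_t$.

Put $x=n_jt^2$. In window $j$,

$$\mathbb E_0Z_j^2=\tfrac12\{(1+t^2)^{n_j}+(1-t^2)^{n_j}\}\le\cosh x .$$

Squared Hellinger distance is at most twice the total variation, and at most the chi-square divergence. In window $j$ it is therefore at most

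$$\min\{2u_t,\ u_t^2(\cosh x-1)\}.$$

Let $z=(\log H)/8$. For $x\le z$ and large $n$,

$$u_t^2(\cosh x-1)\le u_t^2x^2e^x\le u_tH^{-1/8}x^2\le u_t(x/z)^2 .$$

So for all $x$ the squared distance is at most $2u_t\min(1,x/z)^2$.

Squared Hellinger distance is subadditive over independent windows. Average over the conditioning variables and apply (7) to $n_j/z$. This gives

$$\sum_{t\in\mathcal T}\operatorname{Hel}^2(P_0,\bar P_t)\le Cr^2n/z .$$

Some $t\in\mathcal T$ has squared distance at most $Cr^2n/\ell^2=C\varepsilon^2$. This gives the term $\log n/\sqrt n$.

For $r_{\rm seq}$ and $r_{\rm bat}$, use the construction that corresponds to the larger of the two terms. ∎

### A.4 Proof of Theorem 3

**Lower bound.** Suppose a ball meets the definition of the honest radius with bound $\epsilon$. Throughout $\mathcal P_0$, its center is within $\epsilon$ of $\theta$ with probability at least $1-2\delta\ge3/4$. Hence $\epsilon\ge\mathcal E_\star(n,N)$.

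Let $P_0\in\mathcal P_0$ be interior, and let $E$ be the event that $\theta_0\in\mathcal C$ and the radius is at most $\epsilon$. Theorem 2 with $\eta=1/4$ gives $g$ with $\|g\|\ge cr_\star$ and $P_g(E)\ge1/2$. If $2\epsilon<\|g\|$, the ball misses $\theta_0+g$ on $E$. This contradicts coverage under $P_g$.

**Upper bound.** Choose $k'$ with $4^{-(k'-1)}\le\delta/2$. Divide the pool and the budget into $k=2k'$ equal parts, and fix $\epsilon>\mathcal E_\star(\lfloor n/k\rfloor,\lfloor N/k\rfloor)$.

On each of $k'-1$ parts, run an estimator that attains $\epsilon$ on $\mathcal P_0$.

On one further part, label the first $\lfloor n/k\rfloor$ subjects and form the projection estimator

$$J\sum_j\phi_j\cdot\operatorname{avg}_i\{\phi_j(A_i)Y_i/\pi(A_i\mid V_i)\},$$

using $H\asymp n^{1/(2\alpha+1)}$ windows. Its mean is $\Pi\theta$ and its integrated variance is $O(H/n)$. Its root mean squared error is thus $O(n^{-\alpha/(2\alpha+1)})$ throughout $\mathcal P$.

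Clip the $k'$ candidates to $[-1,1]$ and audit each on one of the remaining parts, with $b=0$. The combined design is still of class $\star$. By Theorem 1 and Chebyshev's inequality, under every $P\in\mathcal P$ all audits are accurate to within $Cr_\star$ with probability at least $1-\delta/2$.

Center the ball at the candidate with the smallest $\hat D$, and give it radius $\hat D+Cr_\star$. When all audits are accurate, the ball covers $\theta$, and its radius exceeds the smallest candidate error by at most $2Cr_\star$.

On $\mathcal P_0$, the smallest error is at most $\epsilon$ with probability at least $1-\delta/2$. On $\mathcal P$, it is at most $Cn^{-\alpha/(2\alpha+1)}$ with the same probability. Since $r_\star\lesssim n^{-\alpha/(2\alpha+1)}$, both claims follow. ∎

### A.5 Proof of Theorem 4

Write $K=K_{n,N}$. Constants in Steps 1–4 are universal. By definition, $K_{kn,kN}\ge K/\sqrt k$ for $k\ge1$.

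**Step 1: Upper bound.** Take $\omega$ within a factor two of the infimum. Label subjects independently with probability

$$\rho(x)=\min\Big\{1,\frac{n\|\omega(x)\|}{N\,\mathbb E\|\omega(X)\|}\Big\},$$

where $0/0=0$. This design has budget $n$. Let $R_i$ be the labeling indicators. The estimator $N^{-1}\sum_iR_iY_i\,\omega(X_i)/\rho(X_i)$ has mean $\mathbb E[\omega(X)\mu(X)]$. Its integrated variance is at most

$$\frac1N\mathbb E\frac{\|\omega(X)\|^2}{\rho(X)}\le\frac{\mathbb E\|\omega(X)\|^2}{N}+\frac{(\mathbb E\|\omega(X)\|)^2}{n}.$$

Its mean squared error is at most $CK^2$, so $\mathcal E_{\rm ind}\le CK$.

**Step 2: Reduction to finitely many cells.** We claim that there is a finite partition of the range of $X$ such that $\|T\mu-T\bar\mu\|\le K/2$ for all $|\mu|\le1$, where $\bar\mu$ denotes the cell averages of $\mu$.

By the Hölder condition, $\|T\mu-\Pi T\mu\|$ is uniformly small once the windows are fine enough. The coordinates of $\Pi T\mu$ are fixed multiples of $\mathbb E[h_j(X)\mu(X)]$, where

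$$h_j(X)=\mathbb E[\phi_j(A)/\pi(A\mid V)\mid X].$$

These finitely many functions are bounded. A partition on whose cells they are nearly constant proves the claim.

Index the cells by $x$, with probabilities $p_x>0$, and regard $T$ as acting on vectors $(\mu_x)$. Let $d$ range over the vectors with $0\le d_x\le Np_x$ and $\sum_xd_x\le n$. Let $\Sigma$ range over the positive semidefinite matrices with unit diagonal. Put

$$F=I+\Sigma^{1/2}\operatorname{diag}(d)\Sigma^{1/2},\qquad \Phi(d,\Sigma)=\operatorname{tr}(T\Sigma^{1/2}F^{-1}\Sigma^{1/2}T^*).$$

This is the Bayes risk for $Tw$ when $w\sim N(0,\Sigma)$ and coordinate $w_x$ is observed with independent Gaussian noise of variance $1/d_x$. The Bayes rule is linear, so also

$$\Phi(d,\Sigma)=\min_M\Big[\operatorname{tr}\{(T-M)\Sigma(T-M)^*\}+\sum_x\|M_x\|^2/d_x\Big].\tag{8}$$

Here $M$ has columns $M_x\in L_2[0,1]$, and $M_x=0$ when $d_x=0$.

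The first formula shows that $\Phi$ is continuous and convex in $d$. Formula (8) shows that it is concave in $\Sigma$. Apply the minimax theorem first to $(d,\Sigma)$ and then to $(M,\Sigma)$. Restricting $\Sigma$ to outer products of sign vectors then gives

$$\max_\Sigma\min_d\Phi\ \ge\ \inf_{d,M}\Big[\sup_{|\mu|\le1}\|(T-M)\mu\|^2+\sum_x\|M_x\|^2/d_x\Big].$$

Set $\omega=M_x/p_x$ on cell $x$. The last sum is at least $(\mathbb E\|\omega\|)^2/n$ by Cauchy–Schwarz, and at least $\mathbb E\|\omega\|^2/N$ because $d_x\le Np_x$. Also $\mathbb E[\omega\mu]=M\bar\mu$ for every function $\mu$. By the choice of partition and the definition of $K$, the right side is at least $cK^2$.

Fix $\Sigma$ such that $\Phi(d,\Sigma)\ge cK^2$ for all $d$.

**Step 3: Mean squared error of sequential designs.** We use the van Trees argument (Gill and Levit, 1995). Draw $z\sim N(0,I)$, set $\mu_x=\frac12\sin\{(\Sigma^{1/2}z)_x\}$, and let outcomes be signs with these means.

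For a given design, let $d_x$ be the expected number of labels in cell $x$ under this prior. The vector $d$ satisfies the constraints of Step 2. The gradient in $z$ of the log joint density of $z$ and the observations is

$$s=-z+\sum_{i\ \mathrm{labeled}}\frac{Y_i\nabla\mu_{x_i}}{1+Y_i\mu_{x_i}},$$

where $x_i$ is the cell of subject $i$. Given $z$, the summands are martingale differences in the order of labeling. Since $\frac14\cos^2y\le1-\frac14\sin^2y$ for all $y$, we get $\mathbb E[ss^\top]\preceq F$.

For any bounded estimator, integration by parts in $z$ gives

$$\mathbb E[(\hat\theta-T\mu)s^\top]=T\,\mathbb E[\nabla\mu]=\tfrac12e^{-1/2}\,T\Sigma^{1/2}.$$

Apply Cauchy–Schwarz in each coordinate of an orthonormal basis of $L_2[0,1]$ and sum. The result is

$$\mathbb E\|\hat\theta-T\mu\|^2\ge\Phi(d,\Sigma)/(4e)\ge cK^2.\tag{9}$$

Clipping extends this to all estimators.

**Step 4: From mean squared error to probability.** Suppose a sequential procedure has error at most $\epsilon\le K/3$ with probability at least $3/4$ throughout $\mathcal P_0$. We show that $\epsilon\ge cK$.

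The *majority center* of a list of estimates is the entry whose smallest ball containing more than half of the list has the least radius. If more than half of the entries are within $y$ of $\theta$, the majority center is within $3y$.

Let $\hat\theta_1$ be the majority center of $k\ge2$ independent runs of the procedure. By Hoeffding's inequality, its error exceeds $3\epsilon$ with probability at most $e^{-k/8}$.

Let $\hat\theta_2$ be the majority center of five further independent runs of the estimator in Step 1. Its error $D$ satisfies $P(D>3y)\le C(K/y)^6$, so $\mathbb ED^4\le CK^4$.

Return $\hat\theta_1$ if $\|\hat\theta_1-\hat\theta_2\|\le kK$, and $\hat\theta_2$ otherwise. The error is always at most $kK+D$. It is at most $3\epsilon$ unless $\hat\theta_1$ fails or $D>(k-1)K$. The mean squared error is therefore at most

$$9\epsilon^2+CK^2(k^2e^{-k/8}+k^{-2}).$$

This procedure uses $k+5$ times the pool and the budget. By (9), its maximal mean squared error is at least $cK^2/(k+5)$. Taking $k$ to be a large constant gives $\epsilon\ge cK$.

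Thus $cK\le\mathcal E_{\rm seq}\le\mathcal E_{\rm bat}\le\mathcal E_{\rm ind}\le CK$. The law in which $Y$ is an independent fair sign is interior and lies in $\mathcal P_0$. Theorem 3 and the scaling property of $K$ give the claim about $\mathcal R_\star$. ∎

### A.6 Proof of Theorem 5

**Upper bound.** Label the first $n'=\lfloor n/2\rfloor$ subjects. Let $\hat\mu(s)$ be the outcome of the labeled subject with the largest surrogate not exceeding $s$, or zero if there is none. Let $\bar\mu$ be the conditional mean of $\hat\mu$ given the labeled surrogates.

These surrogates cut the line into cells $I$. For each fixed $s$, the cell containing $s$ has expected $P_S$-mass at most $2/n'$. Given the labeled surrogates, the outcomes are independent with variance at most one. Cauchy–Schwarz therefore gives

$$\mathbb E\|T(\hat\mu-\bar\mu)\|^2\le\mathbb E\sum_I\int_0^1Q_a(I)^2da\le\mathbb E\sum_IP_S(I)\int_0^1\!\!\int_I\Big(\frac{dQ_a}{dP_S}\Big)^2dP_S\,da\le\frac{2\chi^2}{n'} .$$

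A fresh surrogate $S$ has uniform rank among the $n'+1$ values, independently of the order statistics. By monotonicity, the successive increments of $\mu$ along the order statistics have total absolute value at most two. Hence $\mathbb E|\bar\mu(S)-\mu(S)|\le3/(n'+1)$. Here $T$ is a conditional expectation and so a contraction, which gives $\mathbb E\|T(\bar\mu-\mu)\|^2\le6/n'$.

On the remaining subjects, apply the projection estimator of Section A.4 to the imputed outcomes $\hat\mu(S_i)$, with $H\asymp N^{1/(2\alpha+1)}$ windows. Its conditional mean is $\Pi T\hat\mu$ and its conditional integrated variance is $O(H/N)$. Its mean squared error is

$$O(n^{-1}+H^{-2\alpha}+H/N),$$

which proves the upper bound on $\mathcal E_\star$.

**Lower bound.** Let $Y$ be a sign with conditional mean $\theta(A)$, where $|\theta|\le1/2$. Let $S=YU$ with $U$ independent and uniform on $(0,1)$. Then $\mu(s)=\operatorname{sign}(s)$ and $\chi^2\le4/3$, so these laws lie in $\mathcal P_0$. The data are equivalent to $N$ observations from binary regression. The minimax $L_2$ rate in probability for that problem over a Hölder ball is $N^{-\alpha/(2\alpha+1)}$ (Stone, 1982).

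Next let $A$, $S$ and $Y$ be independent, with $S$ uniform and $Y$ a sign with mean either $0$ or $c/\sqrt n$. Under any design with budget $n$, the divergence between these two laws is $O(c^2)$. This gives the term $n^{-1/2}$. The first of the two laws is interior.

**Honest radius.** We have

$$(nN)^{-\frac{\alpha}{4\alpha+1}}=\big(n^{-1/2}\big)^{\frac{2\alpha}{4\alpha+1}}\big(N^{-\frac{\alpha}{2\alpha+1}}\big)^{\frac{2\alpha+1}{4\alpha+1}}\le n^{-1/2}+N^{-\frac{\alpha}{2\alpha+1}} .$$

The formulas for $\mathcal R_\star$ now follow from Theorem 3. ∎
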